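# Queued MeanFlow: Simulating Flow SDEs Below the DDPM Noise Level with Õ(√d) Gaussian Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement fine-tuning of MeanFlow policies uses Gaussian transitions that are meant to imitate the marginal-preserving flow SDE. We ask how many such transitions are needed in dimension $d$, without any bound on the Lipschitz constant of the velocity. We introduce **Queued MeanFlow**, a training-free sampler that makes one network call per Gaussian transition and draws its time grid from a queue. Consider any compactly supported data, any noise strength bounded away from zero and below the DDPM value, and a factor-two range of noise variances. With the exact field, $N$ calls preserve the marginals exactly and follow the SDE path with error $O(\sqrt d/N)$. With an $\varepsilon$-accurate field, a graded version matches the transition kernel to average total variation $O(\sqrt d\log N/N+\varepsilon)$. The best known velocity-based methods need about $d$ calls at constant noise strength. We also prove that the path error and the $\sqrt d$ threshold are optimal up to logarithms. This lower bound holds at any constant oracle accuracy, for all adaptive Gaussian samplers that obey a small variance floor and query a bounded range of noise variances.

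## 1 Introduction

Policy-gradient fine-tuning of a flow model needs a stochastic sampler with computable likelihoods. The flow SDE supplies the randomness without changing the marginals (Liu et al., 2025), but it takes many steps to discretize. MRFT (Anonymous, 2026) proposes to cross a whole interval of this SDE with one Gaussian transition built from the MeanFlow average velocity. Its guarantee is local: the error on an interval of length $h$ is $O(h^{3/2-\epsilon})$, with a constant that depends on the Lipschitz constant of the velocity. For multimodal data that constant can be arbitrarily large, so the guarantee does not say how many calls suffice.

Without regularity assumptions, the best velocity-based methods simulate the SDE of noise strength $\lambda\le1$ in $\tilde O(\sqrt d+\lambda d)$ calls (Chen et al., 2026; Wang & Zhang, 2026). Here $\lambda=0$ is the ODE and $\lambda=1$ is DDPM. The cost is linear in $d$ at any constant amount of exploration. We therefore ask: *how many MeanFlow calls does it take to simulate the flow SDE by Gaussian transitions?*

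For constant $0<\lambda<1$, and in the sampler class of Section 5, the answer is $\tilde\Theta(\sqrt d)$. The upper bound comes from reading the sampler backward, from data to noise. In that direction the flow contracts wherever the velocity is steep, and undoing a noise injection expands. We precede each injection by a flow of exponentially distributed length, chosen so that the two effects cancel in expectation. These random lengths form a queue, which is stable when $\lambda<1$.

The paper makes three contributions.

- **Path approximation.** For compactly supported data and noise strength below the DDPM value, Queued MeanFlow with the exact field has exact marginals and path error $O(\sqrt d/N)$ on a factor-two range of noise variances (Theorem 1).
- **Transition kernels.** In the same setting, $\tilde O(\sqrt d/\varepsilon)$ calls to an $\varepsilon$-accurate field give average total variation error $O(\varepsilon)$ (Theorem 2).
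- **Optimality.** At constant oracle accuracy, adaptive Gaussian samplers with a variance floor and a bounded range of query times cannot improve the path error or the $\sqrt d$ threshold beyond logarithms (Theorem 3).

## 2 Related Work

### 2.1 Stochastic Transitions from Flow Maps

The closest work is MRFT, together with Flow-Map GRPO (Li et al., 2026). The latter shows that an SDE transition need not be an additive Gaussian step, and proves a local $O(h^{3/2})$ bound for its own transition under smoothness. Diamond Maps (Holderrieth et al., 2026) and Meta Flow Maps (Potaptchik et al., 2026) obtain DDPM posteriors by training new stochastic models. We use only the deterministic map of Geng et al. (2025).

Our basic move, flowing too far and then adding noise, is known from Restart (Xu et al., 2023) and $\gamma$-sampling (Kim et al., 2024). Random evaluation times appear in the randomized midpoint method (Shen & Lee, 2019). Replacing Lipschitz bounds by convexity is classical for gradient flows (Nochetto et al., 2000). The new elements are the queueing schedule and the cancellation it produces.

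### 2.2 Query Complexity of Diffusion Sampling

Xun & Price (2026) prove a $\tilde\Omega(\sqrt d)$ lower bound for score queries using random codebooks. Chen et al. (2026) and Wang & Zhang (2026) settle the trade-off between score accuracy and the number of queries. Nearly $d$ queries are necessary when the score error is comparable to the target error. Their samplers depend only polylogarithmically on the target error, which ours does not.

These lower bounds do not apply to a flow map, which produces a marginal sample in one call. We borrow their mixture of codebooks of many sizes, but we need a different obstruction. A flow map finds codewords easily, yet it rarely finds one with the correct correlation to the starting point.

## 3 Preliminaries

**Flow matching.** Let $\mu$ be the data law on $\mathbb R^d$, and let $x_\tau=(1-\tau)x_0+\tau x_1$ be the rectified-flow path. We use the coordinates $y=x/(1-\tau)$ and $t=\tau^2/(1-\tau)^2$, and call $t$ the *level*. The marginal at level $t$ is $p_t=\mu*\mathcal N(0,tI)$, with score $s_t=\nabla\log p_t$. The flow ODE is $\dot y=-\frac12s_t(y)$, and $\Phi_{t\to r}$ is its flow map.

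**Flow SDE.** Run toward lower levels, the marginal-preserving SDE is
$$dZ=\tfrac{1+\lambda_t}{2}\,s_t(Z)\,|dt|+\sqrt{\lambda_t}\,dB,\qquad Z_t\sim p_t. \tag{1}$$
A rectified-flow noise schedule $\sigma_\tau$ corresponds to $\lambda_t=\sigma_\tau^2(1-\tau)/(2\tau)$. MRFT's schedule $\sigma_\tau=a\sqrt{\tau/(1-\tau)}$ gives $\lambda=a^2/2$. Thus $\lambda<1$ means $a<\sqrt2$, which includes the values $0.3$ and $0.7$ discussed in its ablation.

**MeanFlow.** The average velocity $u$ is defined by $\Phi_{t\to r}(y)=y-(t-r)u(y,r,t)$, with $u(y,t,t)=-\frac12s_t(y)$. A field $\hat u$ is *$\varepsilon$-accurate* on an interval if
$$t\,\mathbb E_{Y\sim p_t}|\hat u(Y,r,t)-u(Y,r,t)|^2\le\varepsilon^2$$
for all $r\le t$ in that interval. The norm sums over coordinates. We write $\hat\Phi$ for the map built from $\hat u$.

## 4 Method

Throughout this section, $\mu$ has compact support, $0<S<T\le2S$, and the measurable schedule satisfies $0<\underline\lambda\le\lambda_t\le\bar\lambda<1$. Constants $C$ depend only on $\underline\lambda$ and $\bar\lambda$. In particular, they do not depend on the size of the support.

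### 4.1 From Flow SDE to Queued MeanFlow

Fix $n\ge2$ and put $\delta=(T-S)/n$ and $b_k=S+k\delta$. Let $\eta_k=\int_{b_k}^{b_{k+1}}\lambda_t\,dt$ for $k<n$, and $\eta_n=0$. Draw independent unit exponentials $e_k$ and set
$$t_0=S,\qquad t_{k+1}=\max\{t_k-\eta_k,\ b_{k+1}\}+2\eta_{k+1}e_{k+1}. \tag{2}$$
Truncate these levels to $\tilde t_k=\min\{t_k,\ T+\eta_k+\dots+\eta_n\}$. Then $\tilde t_0=S$, $\tilde t_n=T$ and $\tilde t_k-\eta_k\le\tilde t_{k+1}$.

Starting from $y_n\sim p_T$, the sampler draws, for $k=n-1,\dots,0$,
$$\boxed{\,y_k\sim\mathcal N\big(\hat\Phi_{\tilde t_{k+1}\to\tilde t_k-\eta_k}(y_{k+1}),\ \eta_kI\big).\,} \tag{3}$$
All levels used lie in $[S/2,3S]$.

**Theorem 1 (Path approximation).** *If $\hat u=u$, then $y_k\sim p_{\tilde t_k}$ given the schedule, and the sampler can be coupled with a solution $Z$ of Eq. 1 so that*
$$\max_{0\le k\le n}\mathbb E|y_k-Z_{b_k}|^2\le C\,\frac{(T-S)^2}{S}\cdot\frac d{n^2}.$$
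*If $\hat u$ is $\varepsilon$-accurate on $[S/2,3S]$, the law of $(y_n,\dots,y_0)$ is within total variation $C\varepsilon$ of its law under $u$.*

The proof is in Appendix B. The coupling identifies the two paths at the data end, so $y_0=Z_S$. The theorem therefore compares path laws, and does not compare two runs driven by the same forward noise.

### 4.2 Transition Kernels for Reinforcement Fine-Tuning

To control the output given the input, we shorten the early steps. Let $n\ge2$ be a power of two and put $T_i=T-4^i(T-S)/n^2$ for $0\le i\le\log_2n$. The *graded sampler* has the following stages.

- Stage $0$ adds Gaussian noise of variance $\eta=\int_{T_0}^T\lambda_t\,dt$ to the input, then flows from $T+\eta$ to $T_0$.
- Stage $i\ge1$ runs Eq. 3 from $T_{i-1}$ to $T_i$, with $2^i$ steps and a fresh schedule.

The flow of stage $0$ is merged with the first flow of stage $1$, so there are $N=2n-2$ calls. Let $\hat P$ be the resulting kernel, and let $P$ be the kernel of Eq. 1 from $T$ to $S$.

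**Theorem 2 (Transition kernels).** *If $\hat u$ is $\varepsilon$-accurate on $[S/2,3S]$, then*
$$\mathbb E_{X\sim p_T}\,\mathrm{TV}\big(\hat P(X,\cdot),P(X,\cdot)\big)\le C\Big(\frac{\sqrt d\,\log N}{N}+\varepsilon\Big).$$

The proof is in Appendix C. The same bound controls the $L^1(p_T)$ error of the value function, for every reward with values in $[0,1]$. A longer range splits into $\lceil\log_2(T/S)\rceil$ pieces, and the errors add.

The schedule does not depend on the network parameters. Given the schedule, the path likelihood is a product of Gaussian densities, so MRFT's likelihood ratio and clipped objective can be used unchanged.

## 5 Optimality among Gaussian Samplers

Take $S=1$, $T=2$ and $L=\log d$, and fix $R\ge3$.

**Definition (Gaussian sampler).** The sampler receives $X\sim p_2$. At step $k$ it chooses a center and a variance of at least $(k-1)L^8/d$, and draws $Y_k$ from that isotropic Gaussian. It then observes $\hat u(Y_k,r,t)$ at levels $1/R\le r\le t\le R$ of its choice. All choices, and the final output, may be arbitrary randomized functions of everything seen so far.

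**Theorem 3 (Lower bound).** *Fix a constant noise strength $\lambda>0$ and a constant $\varepsilon>0$, and let $d$ be large. For every Gaussian sampler making $1\le N\le\sqrt d/L^6$ calls, there are a compactly supported $\mu$ and a field $\hat u$, $\varepsilon$-accurate on $[1/R,R]$, with the following property. In every coupling of the pair (input, output) with $(Z_2,Z_1)$, the two pairs are at distance at least*
$$\frac{c\sqrt d}{NL^4}$$
*with probability at least $1/3$, where $c=c(\lambda,R)>0$. In particular, the average total variation error of the kernel is at least $1/3$.*

The proof occupies Appendices D–F.

For $N\le\sqrt d/L^6$, the class contains MeanFlow-SDE on a uniform grid and the sampler of Eq. 3, whose variances are of order $1/N$. It also contains the graded sampler, whose $k$th call follows noise of variance at least $3\lambda k/(8N^2)$.

For $\lambda<1$ and small $\varepsilon$, Theorem 1 gives a coupling at distance $C\sqrt d/N$ with probability $0.9$. Theorem 2 reaches total variation $0.1$ in $O(\sqrt d\log d)$ calls. Theorem 3 matches both up to logarithms.

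## 6 Conclusion

Below the DDPM noise level, a deterministic MeanFlow model can simulate the flow SDE with $\tilde O(\sqrt d)$ Gaussian transitions per factor two of noise variance. In the class of Section 5, this is the optimal worst-case count.

The upper bounds do not cover $\lambda\ge1$. The lower bound does not cover exact oracles or samplers without the variance floor. The results concern simulation of the SDE, and make no claim about the convergence of fine-tuning.

## Appendix Overview

**Appendix A** collects standard facts. **Appendices B and C** prove Theorems 1 and 2. **Appendix D** constructs the hard distribution, **Appendix E** constructs its oracle, and **Appendix F** proves Theorem 3.

## A Standing Facts and Notation

Let $m_t(y)$ be the posterior mean of the data given $y$. Tweedie's formulas give
$$s_t=(m_t-y)/t,\qquad \nabla s_t=\mathrm{Cov}(x_0\mid y)/t^2-I/t\succeq-I/t.$$
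Compact support makes $\nabla s_t$ bounded at levels away from zero. All equations below are therefore well posed, and their stochastic integrals are martingales.

The Fisher information $J(t)=\mathbb E_{p_t}|s_t|^2$ is nonincreasing and at most $d/t$. The entropy $h(t)$ of $p_t$ satisfies $h'=J/2$. Put $\bar J=2d/S$, which bounds $J$ at levels above $S/2$.

We use two instances of time reversal (Haussmann & Pardoux, 1986). First, read toward higher levels, Eq. 1 becomes
$$dZ=-\tfrac{1-\lambda_b}{2}\,s_b(Z)\,db+\sqrt{\lambda_b}\,dB_b. \tag{A.1}$$
Second, the reversal of adding noise from level $t-\eta$ to level $t$ is the diffusion $dY=s_t(Y)|dt|+dB$, run from $t$ down to $t-\eta$. Along this diffusion $s_t(Y)$ is a martingale, because $\partial_ts=\frac12\Delta s+(\nabla s)s$.

**Lemma 1.** *For every coupling of $Y\sim p_t$ and $Z\sim p_b$,*
$$\mathbb E\langle s_t(Y),Y-Z\rangle+h(t)-h(b)\ge-\frac{\mathbb E|Y-Z|^2}{2t}.$$

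*Proof.* The Hessian bound gives $\log p_t(Z)\ge\log p_t(Y)+\langle s_t(Y),Z-Y\rangle-|Z-Y|^2/(2t)$. Take expectations and use Gibbs' inequality $\mathbb E\log p_t(Z)\le-h(b)$. ∎

## B Path Approximation

The exact marginals are immediate, since both the flow and the added noise map one marginal to another. We analyze the untruncated levels $t_k$ first.

### B.1 Stability of the queue

Let $\omega_k=t_k-b_k\ge0$ be the lag, and put $\omega_k^\circ=\omega_k-2\eta_ke_k$ for $k\ge1$. Eq. 2 gives Lindley's (1952) recursion
$$\omega_1^\circ=0,\qquad\omega_{k+1}^\circ=(\omega_k^\circ+2\eta_ke_k-\eta_k-\delta)_+.$$
Put $\ell=\eta_k/\delta\le\bar\lambda$ and $c=(1-\bar\lambda)/4$. The moment generating function of the increment at $c/\delta$ is $e^{-c(1+\ell)}/(1-2c\ell)\le1$.

The variable $\omega_k^\circ$ is the maximum of the partial sums of the increments, read backward. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\omega_k^\circ>x\delta)\le e^{-cx}$. Hence every $\omega_k$ is stochastically dominated by $\delta U$, for a single variable $U$ with an exponential tail depending only on $\bar\lambda$.

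### B.2 The reversed coupling

Let $Z$ solve Eq. A.1 from $Z_S\sim p_S$, independently of the schedule. Start a second process $Y$ at $Z_S$. Write $b$ for the current level of $Z$ and $t$ for that of $Y$. Cycle $k$ begins at $(t,b)=(t_k,b_k)$ and has two phases.

- *Noise phase.* The level $b$ rises to $b_{k+1}$, while $dt=-\lambda_b\,db$ and $dY=\lambda_bs_t(Y)\,db+\sqrt{\lambda_b}\,dB_b$.
- *Flow phase.* The process $Z$ is frozen, and $Y$ follows the ODE up to level $t_{k+1}$.

By Appendix A, this is the reversal of Eq. 3 for the untruncated levels. Given the schedule, $Y\sim p_t$ and $Z\sim p_b$ throughout.

With expectations conditional on the schedule, define
$$M=\mathbb E|Y-Z|^2,\qquad g=h(t)-h(b),$$
$$\Theta=\mathbb E\langle s_t(Y),Y-Z\rangle+g,\qquad\Gamma=\int_b^t\big(h(w)-h(b)\big)\,dw.$$
A subscript $k$ denotes the value at the start of cycle $k$. Lemma 1 says that $\Theta\ge-M/(2t)$.

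In a flow phase, $dM/dt=g-\Theta$ and $d\Gamma/dt=g$. Therefore
$$\frac{d}{dt}(M-\Gamma)=-\Theta. \tag{B.1}$$

In a noise phase the Brownian terms cancel, and $\frac d{db}(Y-Z)=\lambda s_t(Y)+\frac{1-\lambda}2s_b(Z)$. Lemma 1 with the roles exchanged gives $\mathbb E\langle s_b(Z),Y-Z\rangle\le-g+M/(2b)$. Thus
$$\frac{dM}{db}\le2\lambda\Theta-(1+\lambda)g+\frac M{2S},\qquad\frac{d\Gamma}{db}=-\lambda g-\frac{(t-b)J(b)}2.$$
Since $g=\frac12\int_b^tJ$, subtraction yields
$$\frac d{db}(M-\Gamma)\le2\lambda\Theta+\frac M{2S}+\frac12|t-b|\,|J(t)-J(b)|. \tag{B.2}$$

In the same phase, $s_t(Y)$ is a martingale and $Y-Z$ has finite variation. Using $\mathbb E\langle s_t(Y),s_b(Z)\rangle\le\frac12(J(t)+J(b))$, we get
$$\frac{d\Theta}{db}\le\lambda J(t)+\frac{1-\lambda}4\big(J(t)+J(b)\big)-\frac\lambda2J(t)-\frac12J(b)=\frac{1+\lambda}4\big(J(t)-J(b)\big). \tag{B.3}$$

### B.3 Cancellation

Put $D_k=J(b_k-\delta)-J(b_k+\delta+\omega_k)$. During noise phase $k$ we have $|t-b|\le\omega_k+2\delta$ and $|J(t)-J(b)|\le D_k$. Eq. B.3 then gives $\Theta\le\Theta_k+\delta D_k/2$.

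Split the flow phase at the level $\max\{t_k-\eta_k,b_{k+1}\}$. The first part has length at most $2\delta$, and on it $-\Theta\le M/S$. On the noise phase and on this first part, $\sqrt M\le\sqrt{M_k}+2\delta\sqrt{\bar J}$. By Eqs. B.1 and B.2, these two pieces increase $M-\Gamma$ by at most
$$2\eta_k\Theta_k+C\delta(\omega_k+\delta)D_k+C\frac\delta S\big(M_k+\delta^2\bar J\big). \tag{B.4}$$

The second part has length $2\eta_{k+1}e_{k+1}$. On it, $\Theta$ is a function $\vartheta$ of the elapsed time that depends only on $e_1,\dots,e_k$ and grows at most linearly. An exponential variable $\zeta$ satisfies
$$\mathbb E\int_0^\zeta\vartheta(w)\,dw=\mathbb E\zeta\cdot\mathbb E\vartheta(\zeta).$$
By Eq. B.1, the second part changes $M-\Gamma$ by exactly $-2\eta_{k+1}\mathbb E\Theta_{k+1}$ in expectation. This cancels the first term of Eq. B.4 in the next cycle.

Summing over cycles, with $M_0=\Gamma_0=\Theta_0=0$, gives
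$$\mathbb E[M_k-\Gamma_k+2\eta_k\Theta_k]\le C\sum_{j<k}\Big(\delta\,\mathbb E[(\omega_j+\delta)D_j]+\frac\delta S\big(\mathbb EM_j+\delta^2\bar J\big)\Big).$$
On the left, $2\eta_k\Theta_k\ge-M_k/2$ because $\eta_k\le S/2$. Also $\mathbb E\Gamma_k\le\bar J\,\mathbb E\omega_k^2/4\le C\delta^2\bar J$.

On the right, $(\omega_j+\delta)D_j$ increases with $\omega_j$, so we may replace every $\omega_j$ by $\delta U$. The intervals defining the $D_j$ then overlap at most $U+3$ times, so $\sum_jD_j\le(U+3)\bar J$. We obtain
$$\mathbb EM_k\le C\delta^2\bar J+C\frac\delta S\sum_{j<k}\mathbb EM_j.$$
Since $n\delta\le S$, Grönwall's inequality gives $\mathbb EM_k\le C\delta^2\bar J$.

### B.4 Truncation and the learned field

Construct $\tilde Y$ in the same way from the truncated levels. Its states at the starts of the cycles have the law of $(y_0,\dots,y_n)$.

Let $k_0$ be the first truncated index, or $n$ if there is none. The quantity $t_k-(\eta_k+\dots+\eta_n)$ is nondecreasing, so all later indices are truncated too. The processes $Y$ and $\tilde Y$ agree until $\tilde Y$ stops flowing. After that, $Y$ flows for a total length $\omega_n$, and both undergo $n-k_0$ noise phases with the same Brownian motion.

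Given the schedule, their $L^2$ distance is therefore at most $\sqrt{\bar J}\,(\omega_n/2+2(n-k_0)\delta)$. For $k<n$ we have $\mathbb P(k_0\le k)\le\mathbb P(\omega_k>(n-k)\delta)$. By Appendix B.1, the mean squared distance is at most $C\delta^2\bar J$. This proves the first claim of Theorem 1.

For the second claim, condition on the schedule and apply the chain rule for KL divergence under the exact sampler. A call with flow length $F$ contributes at most $F^2\varepsilon^2/(2S\eta_k)$. Here $F\le\omega_{k+1}+2\delta$ and $\eta_k\ge\underline\lambda\delta$. The expected total is at most $C\varepsilon^2(T-S)/S$, and Pinsker's inequality completes the proof. ∎

## C Total Variation of the Transition Kernel

**Lemma 2.** *Run Eq. A.1 from two points $y,y'$ over a subinterval of $[S,T]$ of length $\ell$. The terminal laws are within total variation $C|y-y'|/\sqrt\ell$.*

*Proof.* We use coupling by change of measure (Arnaudon et al., 2006). The drift $f$ satisfies $\langle f(z)-f(z'),z-z'\rangle\le|z-z'|^2/(2S)$. Drive both copies by the same noise. Until they meet, push the second toward the first with speed $2|y-y'|/\ell$.

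Since $\ell\le S$, their distance falls at rate at least $|y-y'|/\ell$, so they meet within the interval. By Girsanov's theorem the push costs at most $2|y-y'|^2/(\underline\lambda\ell)$ in KL divergence. Apply Pinsker's inequality. ∎

*Proof of Theorem 2.* The left side of the theorem is the total variation between the joint laws of input and output. The KL computation of Appendix B.4, summed over stages, shows that replacing $\hat u$ by $u$ costs $C\varepsilon$. So take $\hat u=u$.

Read both chains upward from $p_S$. Let $\hat K_i$ be the reversed kernel of stage $i$, and $K_i$ the kernel of Eq. A.1 over the same levels. Replace $\hat K_i$ by $K_i$ in the order $i=0,1,\dots$. At each replacement the input has law $p_{T_i}$, and all higher levels already use Eq. A.1. Put $\ell_0=(T-S)/n^2$.

For $i=0$, compare both kernels with $\mathcal N(y,\eta I)$. Removing the drift from either diffusion costs $C\ell_0\bar J$ in expected KL divergence. The flow in $\hat K_0$ moves the center by at most $\ell_0\sqrt{\bar J}$ in $L^2$, and $\eta\ge\underline\lambda\ell_0$. This replacement therefore costs at most $C\sqrt{\ell_0\bar J}\le C\sqrt d/n$ in total variation.

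For $i\ge1$, the step is $\delta_i=\frac34\,2^i\ell_0$. Appendix B couples $\hat K_i$ and $K_i$ from the same input, with outputs at mean distance at most $C\delta_i\sqrt{\bar J}$. The remaining interval has length $4^{i-1}\ell_0$. By Lemma 2, this replacement also costs at most $C\sqrt{\ell_0\bar J}$.

There are $1+\log_2n$ replacements, which proves the theorem. ∎

## D The Hard Distribution

From now on $d$ is large, constants may depend on $\lambda$ and $R$, and levels lie in $[1/(2R),R]$. Put $\Delta=L/\sqrt d$ and $\rho_t=(1+t)^{-1/2}$.

### D.1 Words and their strengths

For integers $e^{d/4}\le i\le e^{3d/10}$, draw independent uniform unit vectors $\xi_i$, called *words*. Give them weights $w_i=1/(iA)$, where $A=\sum_i1/i\asymp d$. Set
$$\mu=\tfrac12\,\mathrm{Unif}(\sqrt d\,\mathbb S^{d-1})+\tfrac12\sum_iw_i\,\delta_{\sqrt d\,\xi_i}.$$

Let $\varphi(q)\propto(1-q^2)^{(d-3)/2}$ be the density of one coordinate of a word. For $y\ne0$ define
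$$\theta=y/|y|,\qquad q_i=\langle\xi_i,\theta\rangle,\qquad\zeta_i=\xi_i-q_i\theta,\qquad G_i=\frac{d\,w_i}{\varphi(\max\{q_i,0\})}.$$
We write $q_i(y)$ and $G_i(y)$ when the point matters. For $q_i>0$,
$$\partial\log G_i/\partial q_i=(d-3)\,q_i/(1-q_i^2). \tag{D.1}$$
The cosine $q_i^*$ at which $G_i=1$ lies in $[0.62,0.68]$. Call $i$ *visible* if $G_i\ge d^{-10}$. This forces $q_i\ge q_i^*-CL/d\ge1/2$.

At cosine $q\ge0$, the condition $G_i\ge g$ means $i\le d/(Ag\varphi(q))$. So for fixed $y$ and an interval $I\subset[0,1]$,
$$\mathbb E\,\#\{i:q_i\in I,\ G_i\ge g\}\le C|I|/g. \tag{D.2}$$

### D.2 The posterior

Put $\beta=|y|\sqrt d/t$. Let $\varphi_\beta\propto e^{\beta q}\varphi$ be the tilted density, with mean $\bar q$. Define
$$v_i=w_i\,\varphi_\beta(q_i)/\varphi(q_i),\qquad\Lambda=1+\sum_iv_i.$$
The posterior probability of word $i$ is $P_i=v_i/\Lambda$, and
$$m_t(y)=\frac{\sqrt d}\Lambda\Big(\bar q\,\theta+\sum_iv_i\xi_i\Big). \tag{D.3}$$
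The quantity $v_i$ increases with $q_i$, and $v_i=G_i\varphi_\beta(q_i)/d$ when $q_i\ge0$.

Suppose $\big||y|-\sqrt d/\rho_t\big|\le L$. The mode of $\varphi_\beta$ is then $\rho_t+O(\Delta)$. The second derivative of $-\log\varphi_\beta$ is at least $d-3$ everywhere and is $O(d)$ near $\rho_t$. Hence $\int|q-\rho_t|\varphi_\beta\le C\Delta$ and $\varphi_\beta\le C\sqrt d$, and
$$\varphi_\beta(q)\le e^{-L^2}\ \text{ if }|q-\rho_t|\ge C\Delta,\qquad\varphi_\beta(q)\ge e^{-CL^2}\ \text{ if }|q-\rho_t|\le\Delta. \tag{D.4}$$

### D.3 Regular points

Call $(y,t)$ *regular* if the following conditions hold.

- **(R1)** $\big||y|-\sqrt d/\rho_t\big|\le L$.
- **(R2)** At most $L^6$ words have $G_i\ge L^{-5}$. At most one has $G_i\ge e^{L^2}$, and that word satisfies $|q_i-\rho_t|\le\Delta$.
- **(R3)** Distinct visible words satisfy $|\langle\zeta_i,\zeta_j\rangle|\le\Delta$.
- **(R4)** Summing over invisible words, $|\sum v_j\zeta_j|\le d^{-2}$ and $\sum v_j|q_j-\rho_t|\le C\Delta$.
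- **(R5)** For $g\in\{L^{-4},2L^{-3}\}$, the visible words with $G_j\le g$ have $\sum v_j\le CL^2g/\sqrt d$.

**Lemma 3.** *For each $t$ and $Y\sim p_t$, the pair $(Y,t)$ is regular with probability at least $1-e^{-cL^2}$ over the words and $Y$.*

*Proof.* The point $Y$ comes either from the sphere or from one planted word. Gaussian concentration gives (R1), and gives $|q_i-\rho_t|\le\Delta$ for the planted word. Condition on $Y$ and that word. The other words remain independent and uniform, and the planted word adds at most one term to each count or sum.

Eq. D.2, with the Chernoff and Markov inequalities, gives (R2).

Given the cosines, the unplanted $\zeta_j$ have independent uniform directions in $\theta^\perp$. The expected number of visible pairs is polynomial in $d$, so a union bound gives (R3).

In (R4), invisible words have $v_j\le d^{-10}$, and $\sum_j\mathbb Ev_j\le1$. Both sums therefore have terms and total variance $O(d^{-10})$. Their means are $0$ and $O(\Delta)$. Bernstein's inequality, in its Hilbert-space form (Pinelis, 1994), gives (R4).

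In (R5), each term is at most $Cg/\sqrt d$. At a fixed cosine, the indices with $d^{-10}\le G_j\le1$ have total weight $O(L/d)$. The mean of the sum is thus $O(L/d)$, and Chernoff's inequality gives (R5). ∎

## E An Accurate Oracle That Reveals Few Words

Define the *list* $\mathcal L(y)=\{i:G_i(y)\ge L^{-3}\}$. Let $V(y)$ be the span of $y$ and the listed words.

**Lemma 4.** *Let $Y_R\sim p_R$ and $Y_t=\Phi_{R\to t}(Y_R)$. With probability at least $1-e^{-cL^2}$ over the words and $Y_R$, the following hold for all $1/R\le r\le t\le R$:*
$$\sqrt d\le|Y_t|\le R\sqrt d,\qquad|\mathcal L(Y_t)|\le L^6,\qquad\mathrm{dist}\big(u(Y_t,r,t),V(Y_t)\big)\le C/L.$$

*Proof.* Follow the trajectory down to level $1/(2R)$. By Lemma 3, Fubini's theorem and Markov's inequality, we may assume that its irregular levels have measure at most $e^{-cL^2}$.

The speed is at most $C(\sqrt d+|Y_t|)$. So the bounds on $|Y_t|$ extend from regular levels to all levels, and all $q_i$ stay below $1-c$. Each $\log G_i$ is then $O(d)$-Lipschitz in $t$, and $m_t(Y_t)$ is Lipschitz with a constant polynomial in $d$. Irregular levels contribute $O(d^{-100})$ to each integral below, and we omit them.

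Call a word *heavy* if $G_i\ge L^{-4}$. By (R2) at a nearby regular level, there are always at most $L^6$ heavy words. This gives the bound on the list. Let $H$ be the total posterior probability of the heavy words.

A prime denotes differentiation toward lower levels. Eq. D.3 gives $\theta'=\frac{\sqrt d}{2t|Y|}\sum_jP_j\zeta_j$. By Eq. D.1 and (R3)–(R5), each visible word satisfies
$$(\log G_i)'=\kappa_i\,d\,P_i+\mathrm{err}_i,\qquad c\le\kappa_i\le C,\qquad|\mathrm{err}_i|\le C\big(L\sqrt d\,H+1/L\big). \tag{E.1}$$

Let $t_*$ be the highest level at which some word $i_*$ has $G_{i_*}\ge e^{L^3}$. If there is no such level, only the first case below occurs.

*Above $t_*$.* The potential $\Psi=\sum_i(\log(L^4G_i))_+$ lies in $[0,CL^9]$. Summing Eq. E.1 over heavy words gives
$$\Psi'\ge(cd-CL^7\sqrt d)H-CL^5.$$
Hence $\int H\le CL^9/d$. The bound on $|\mathrm{err}_i|$ therefore integrates to $O(1/L)$.

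We claim that no $G_i$ rises from $L^{-3}$ to $2L^{-3}$ in this range. Suppose one does, and consider a passage during which it stays between these values. There $q_i=q_i^*+O(L/d)$ and $d\,P_i\le2L^{-3}\varphi_\beta(q_i)$. We have $\varphi_\beta(q_i)\le C\sqrt d$, and by Eq. D.4 this quantity is negligible outside a set of levels of measure $C\Delta$. Integrating Eq. E.1 gives $\log2\le CL^{-2}+C/L$, a contradiction.

So a word outside $\mathcal L(Y_t)$ keeps $G_i<2L^{-3}$ from level $t$ down to $t_*$. By (R5), the visible words of this kind have total posterior probability at most $C/(L\sqrt d)$. The claim also shows that $i_*\in\mathcal L(Y_t)$ for all $t\ge t_*$.

*Below $t_*$.* Consider a regular level with $G_{i_*}\ge e^{L^3/2}$. By (R2) and Eq. D.4, $v_{i_*}\ge e^{L^3/3}$. The other visible words have $\sum v_j\le e^{2L^2}$. With (R4), this gives $q_{i_*}'>0$.

Thus $G_{i_*}$ never falls below $e^{L^3/2}$. The word $i_*$ stays listed, and the other visible words have total posterior probability at most $d^{-2}$.

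*Conclusion.* Fix $t$ and let $\Pi$ project onto $V(Y_t)^\perp$. At a level $r\le t$, write
$$m_r(Y_r)=\langle m_r,\theta\rangle\theta+\sqrt d\sum_jP_j\zeta_j.$$
For $j\in\mathcal L(Y_t)$ we have $\Pi\zeta_j=-q_j\Pi\theta$. The two cases and (R4) give
$$|\Pi m_r(Y_r)|\le2|\Pi Y_r|+C/L$$
at regular $r\le t$, and by Lipschitz continuity at all $r\le t$. Since $\Pi Y_t=0$, Grönwall's inequality yields $|\Pi Y_r|+|\Pi s_r(Y_r)|\le C/L$. Finally, $u(Y_t,r,t)$ is an average of $-\frac12s$ along the trajectory. ∎

**The oracle.** Call $y$ *admissible* if $\sqrt d\le|y|\le R\sqrt d$. If $y$ is not admissible, or if $|\mathcal L(y)|>L^6$, set $\hat u=0$.

Otherwise, project $u(y,r,t)$ onto $V(y)$. Express the projection in the Gram–Schmidt basis of $y$ and the listed words, taken in order of index. Round the coefficients to multiples of $1/d$, and let $\hat u$ be the result. We call the vector of rounded coefficients the *hint*.

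We always have $|u|\le C(\sqrt d+|y|)$, so hints lie in a fixed set of size $e^{CL^7}$. Every answer is determined by the query point, its list of indexed words, and a hint.

By Markov's inequality, for all but an $o(1)$ fraction of codebooks, Lemma 4 fails with conditional probability at most $e^{-cL^2}$. For these codebooks, Cauchy–Schwarz on the failure event shows that $\hat u$ is $(C/L)$-accurate on $[1/R,R]$. It is therefore $\varepsilon$-accurate for large $d$.

## F Proof of the Lower Bound

### F.1 Which words the SDE reaches

Put $\psi(q)=q\,(\rho_2/q)^\lambda$.

**Lemma 5.** *With probability at least $\frac12-o(1)$ over the words and $Z$, we have $|Z_1|,|Z_2|\ge\sqrt d$, and some word $i$ satisfies*
$$q_i(Z_1)\ge0.7,\qquad|q_i(Z_2)-\psi(q_i^*)|\le L^{3/2}/\sqrt d.$$

*Proof.* Generate $Z$ upward by Eq. A.1. With probability $1-o(1)$, it is regular on a grid of mesh $d^{-3}$ in $[1,2]$ and moves by at most $d^{-1/2}$ within each cell.

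Call $j$ a *leader* at level $t$ if $q_j(Z_t)\ge q_j^*+\Delta$. By (R2) at the nearest grid point, there is at most one leader, and it has $|q_j-\rho_t|\le2\Delta$.

On the interval of levels where $\rho_t\ge q_j^*+4\Delta$, a leader $j$ thus has $q_j\ge q_j^*+2\Delta$. By continuity, $j$ leads either throughout that interval or nowhere on it. The interval contains level $1$.

With probability $\frac12-o(1)$, the point $Z_1$ comes from a word $i$ with $q_i(Z_1)\ge0.7$. Define $t_i\in(1,2)$ by $\rho_{t_i}=q_i^*+4\Delta$. Then $i$ leads on $[1,t_i]$, so $\langle\xi_i,Z_{t_i}\rangle=\sqrt d+O(L)$.

Above $t_i$, no word has $q_j>q_j^*+6\Delta$. Such a word would lead at a level with $\rho_t>q_j^*+4\Delta$, and hence at level $1$. It would then equal $i$, contradicting $t\ge t_i$.

Let $Q_t$ be the posterior probability of the words with $|q_j-q_j^*|\le6\Delta$. Above $t_i$ these include all visible words. So Eq. D.3 and (R4) give, at grid levels,
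$$|m_t(Z_t)-\rho_t^2Z_t|\le CL+2\sqrt d\,Q_t.$$
By Bayes' rule, $\mathbb EQ_t$ is the probability that a planted word has $|q_j-q_j^*|\le6\Delta$. This is at most
$$e^{-cL^2}+\sum_{j:\,|q_j^*-\rho_t|\le7\Delta}w_j\le C\Delta.$$

The bound on $m_t$ holds equally at every regular level above $t_i$. With probability $1-o(1)$, the irregular levels have measure at most $d^{-100}$ and $\int_1^2Q_t\,dt\le L^{1/4}\Delta$. On $[t_i,2]$, the score then equals $-Z_t/(1+t)$ up to an error whose norm has integral $O(L^{5/4})$.

Solve Eq. A.1 in the direction $\xi_i$. The pair $(i,t_i)$ is determined by the words and $Z_1$, so the noise term is Gaussian with bounded variance. With probability $1-o(1)$ on the event above,
$$\langle\xi_i,Z_2\rangle=(\rho_{t_i}/\rho_2)^{1-\lambda}\sqrt d+O(L^{5/4}).$$
Divide by $|Z_2|=\sqrt d/\rho_2+O(L)$ to finish. ∎

### F.2 Which words a sampler reaches

Put $\gamma=1/(NL^4)$, so that $\gamma\ge L^2/\sqrt d$. Call word $i$ *good* for the input $X$ if $|q_i(X)-\psi(q_i^*)|\le\gamma$.

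**Lemma 6.** *Run a Gaussian sampler with the oracle of Appendix E. The probability, including over the words, that its output has cosine at least $0.69$ with a good word is $o(1)$.*

*Proof.* **Step 1: an independent input.** Draw $X$ from the noised sphere alone, independently of the words. This changes the joint law by $\frac14\mathbb E|\sum_jv_j-1|$ in total variation, evaluated at level $2$.

Condition (R1) holds with probability $1-o(1)$. Given such an $X$, the terms with $q_j\le0.6$ are at most $e^{-cd}$, so their sum has variance at most $e^{-cd}$. The remaining terms have mean $o(1)$, because $\rho_2<0.58$. The change is therefore $o(1)$.

**Step 2: a fixed query.** Fix $X$ and $y$, and let $\alpha$ be their cosine. Apart from an expected $o(1/d)$ exceptions, every listed word has $G_i(y)\le e^{L^2}$ and $q_i(X)=\alpha q_i(y)+O(\Delta)$. The first property gives $q_i(y)=q_i^*+O(L^2/d)$.

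If such a word is good, then
$$\big|(\rho_2/q_i(y))^\lambda-\alpha\big|\le C\gamma.$$
Since $\lambda>0$, this confines $q_i(y)$ to an interval of length $C\gamma$. By Eq. D.2,
$$\mathbb E\,\#\{\text{good words in }\mathcal L(y)\}\le CL^3\gamma. \tag{F.1}$$

**Step 3: runs with prescribed hints.** Hints may depend on all the words, so we take a union bound over them. Fix $X$, the sampler's own randomness, and the standard Gaussian vectors of the first $k-1$ steps. Also fix any string of $k-1$ hints. Run the sampler with the true lists and these hints, exposing the list of each admissible query.

Given the exposed lists, the other words are independent. Each is uniform outside at most $N$ caps of exponentially small measure, so its density relative to the uniform law is at most $2$. The center and variance $\eta$ of step $k$ are now determined.

Let $\pi_i$ be the probability, over the fresh noise, that $Y_k$ is admissible and lists word $i$. Let $\Sigma_k=\sum\pi_i$, summed over unexposed good words. Conditionally, this is a sum of independent terms. Eq. F.1 gives $\mathbb E\Sigma_k\le CL^3\gamma$.

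The variance of $\Sigma_k$ is at most twice the expected number of words of a fresh codebook listed by both of two independent copies $Y,Y'$ of $Y_k$, counted only when both are admissible.

Let $\varrho$ be the distance between the directions of $Y$ and $Y'$. Listing thresholds are at least $1/2$. So a word in both lists has cosine with their bisector at least $\varrho^2/16$ above its threshold. By Eqs. D.1 and D.2, the expected number of such words is at most $CL^3e^{-d\varrho^2/32}$.

For admissible $Y'$ we have $\varrho\ge\mathrm{dist}(Y',\mathbb RY)/(R\sqrt d)$. Given $Y$, the square of this distance stochastically dominates $\eta\chi^2_{d-1}$. The variance floor therefore gives
$$\mathrm{Var}\,\Sigma_k\le CL^3\Big(1+\frac\eta{16R^2}\Big)^{-(d-1)/2}\le CL^3e^{-c(k-1)L^8}.$$

By Chebyshev's inequality, $\Sigma_k\le CL^3\gamma$ except with probability $Cd\,e^{-c(k-1)L^8}$. There are $e^{C(k-1)L^7}$ hint strings. The failure probabilities, summed over all strings and all $k\ge2$, total $o(1)$.

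**Step 4: the actual run.** The actual run is one of the runs in Step 3. Given the words and the past, step $k$ lists a new good word with probability at most $\Sigma_k$. Eq. F.1 covers $k=1$ directly. So a good word is ever exposed with probability at most
$$CNL^3\gamma+o(1)=C/L+o(1).$$

For each full hint string, the output has cosine at least $0.69$ with an unexposed word with probability at most
$$Ce^{3d/10}\sqrt d\,(1-0.69^2)^{(d-3)/2}\le e^{-d/50}.$$
A union bound over the $e^{CNL^7}=e^{o(d)}$ strings completes the proof. ∎

### F.3 Proof of Theorem 3

Let $\mathcal E$ be the set of pairs $(x,y)$ such that some word good for $x$ has $q_i(y)\ge0.69$. Let $\mathcal E^\circ$ consist of the pairs whose ball of radius $c\gamma\sqrt d$ lies in $\mathcal E$.

Average over the words. For small $c$, Lemma 5 shows that $(Z_2,Z_1)$ lies in $\mathcal E^\circ$ with probability at least $\frac12-o(1)$. Lemma 6 shows that the sampler's pair lies in $\mathcal E$ with probability $o(1)$. The oracle is $\varepsilon$-accurate with probability $1-o(1)$.

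Hence some codebook has an $\varepsilon$-accurate oracle and satisfies
$$\mathbb P_{\rm SDE}(\mathcal E^\circ)-\mathbb P_{\rm sampler}(\mathcal E)\ge\tfrac13.$$
For this codebook, every coupling places the two pairs at distance at least $c\gamma\sqrt d=c\sqrt d/(NL^4)$ with probability at least $1/3$. ∎
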